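\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Real}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[The Weyl problem for the second fundamental form]{Exact Curvature Matching of Convex Surfaces and the Weyl Problem for the Second Fundamental Form}
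\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bending energies for surface matching favour deformations which pull back one second fundamental form to another. The exact solvability of this condition is investigated for ovaloids, that is, closed hypersurfaces with positive principal curvatures.
For every $\alpha<2/3$, every smooth Riemannian metric on the two-sphere is shown to be isometric to the second fundamental form of an ovaloid of class $C^{2,\alpha}$ in $\R^3$. A smoothly parametrized ovaloid is a uniform limit of such realizations if and only if its second fundamental form dominates the metric.
The exponent is critical in the following sense: for every smooth metric, the realizations of class $C^{2,\alpha}$ are dense among those of class $C^2$ if $\alpha<2/3$, and are not dense if $\alpha>2/3$.
On spheres of dimension at least three, existence and uniform approximation hold in the class $C^2$, while some smooth metrics have no realization of class $C^{2,\alpha}$ with $\alpha>3/4$.
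\end{abstract}

\maketitle

\section{Introduction}
We study the zero set of a bending energy for surface matching. In the thin shell model of Iglesias, Rumpf and Scherzer \cite{IRS}, a deformation $\varphi$ of a reference surface $\M_1$ onto a template $\M_2$ is charged for tangential distortion and for bending. The bending term is there to make the matching aware of shape. It is built on the vanishing of the relative shape operator, that is, on the curvature matching condition
\begin{equation}\label{eq:match}
\varphi^*\II_2=\II_1
\end{equation}
for the second fundamental forms. This raises two questions. Which templates can be matched exactly to a given reference? And how much of a shape does \eqref{eq:match} detect?

The second fundamental form of an ovaloid is a Riemannian metric. For ovaloids both questions therefore belong to an analogue of Weyl's embedding problem: given a smooth metric $h$ on the sphere, find the ovaloids whose second fundamental form is isometric to $h$. We call them, together with the isometry, realizations of $h$. The isometry has one derivative less than the surface.

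Our main result solves this problem for surfaces in the class $C^{2,\alpha}$, $\alpha<2/3$, with no assumption on the curvature of $h$. Moreover, a smoothly parametrized ovaloid is a uniform limit of such realizations exactly when $\II\geq h$ (Theorem \ref{thm:holder}). Thus, at this regularity, \eqref{eq:match} retains nothing of the shape of the template but an inequality. For instance, every smooth ovaloid with principal curvatures at most $1$ is a limit of ovaloids with the second fundamental form of the unit sphere. This is an analogue of the Nash--Kuiper theorem in which all surfaces are strictly convex, and in which the approximable maps are long instead of short.

The exponent $2/3$ is a threshold for approximation with control of the curvatures. For every $h$, the realizations of class $C^{2,\alpha}$ are dense among those of class $C^2$ if $\alpha<2/3$, and they are not dense if $\alpha>2/3$ (Theorem \ref{thm:sharp}). In higher dimensions the system is overdetermined. Existence and uniform approximation still hold in $C^2$ (Theorem \ref{thm:c2}), but existence can fail in $C^{2,\alpha}$ for $\alpha>3/4$ (Proposition \ref{prop:cs}). We do not treat $\alpha=2/3$, and we do not decide whether every metric on the two-sphere has some realization of higher regularity.

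The construction perturbs the support function and the parametrization so that their first order effects on $\II$ cancel. The second order effect is minus the square of a Hessian. For surfaces we let the perturbations oscillate alternately in two orthogonal directions. Modulo reparametrizations, consecutive oscillations then interact only to second order in the ratio of their frequencies, and this produces the exponent $2/3$.

\paragraph*{\bf Related work.}
For the first fundamental form, Weyl's problem was solved by Nirenberg \cite{Nir} and Pogorelov. The local problem of prescribing the second fundamental form was studied in the analytic category by Cartan \cite{Car}; see also the introduction of \cite{Bry}. The global theory has concentrated on uniqueness. Grove \cite{Gro} showed that $\II$ and the Gauss curvature together determine an ovaloid. Schneider \cite{Sch} proved that a smooth ovaloid whose second fundamental form has constant curvature is a round sphere. Further results and references are in \cite{Era,Ver}. We know of no earlier global existence theorem for arbitrary $h$.

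Our method descends from the work of Nash and Kuiper \cite{Nas,Kui}, which D'Ambra \cite{DAm} extended to horizontal immersions in contact manifolds. H\"older estimates for isometric immersions are developed in \cite{CDS,DIS,CHI}, and for the Monge--Amp\`ere equation in \cite{LP}. We use three ideas from this literature: conformal coordinates \cite{DIS}, the absorption of errors into the amplitudes, due to K\"all\'en \cite{Kal}, and the removal of oscillating errors by repeated integration by parts, due to Cao, Hirsch and Inauen \cite{CHI}.

The obstructions rely on commutator estimates as in \cite{CET,CDS}. The chain rule needed above $2/3$ is of the kind proved for Jacobians in \cite{GO}. The obstruction in higher dimensions is modelled on the vanishing of Pontryagin forms for smooth Hessian metrics, found by Amari and Armstrong \cite{AA}.

\paragraph*{\bf Outline.}
Section \ref{sec:conf} collects the geometric formulas and derives the necessary condition $\II\geq h$. Section \ref{sec:c2} introduces corrugations and produces realizations of class $C^2$. Section \ref{sec:holder} contains the H\"older construction and its consequences for matching. The obstructions are proved in Section \ref{sec:obs}.

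\paragraph*{\bf Some useful notation.}
\begin{itemize}
\item $\Sp^m\subset\R^{m+1}$ is the unit sphere, $m\geq2$. The parameter domain $\Sigma$ is a second copy of it, with a fixed smooth Riemannian metric $h$. Smooth means $C^\infty$.
\item For a metric $k$, we write $\nabla^k$, $\grad_k$ and $|\cdot|_k$ for its connection, gradient and norm, and $K_k$ for its Gauss curvature if $m=2$. We put $\|T\|_\infty=\sup|T|_h$.
\item Inequalities between symmetric tensors are meant for quadratic forms. $\Lie_\xi$ is the Lie derivative.
\item For surfaces, $\kappa_1\geq\kappa_2$ are the principal curvatures and $H=(\kappa_1+\kappa_2)/2$.
\item The value of the constant $C$ may change from line to line.
\end{itemize}

\section{Deformation of convex hypersurfaces}\label{sec:conf}
A \emph{configuration} is a pair of $C^1$ maps $X:\Sigma\to\R^{m+1}$, $N:\Sigma\to\Sp^m$ such that $N\cdot dX=0$ and $\II:=dX\cdot dN$ is positive definite. We write $g=dN\cdot dN$ for the third fundamental form. Then
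\begin{equation}\label{eq:dX}
dX=dN\circ g^{-1}\II,
\end{equation}
and the principal curvatures are the eigenvalues of $g$ with respect to $\II$.

The map $N$ is a covering, hence a diffeomorphism. For $u=(X\cdot N)\circ N^{-1}$ we have $X(N^{-1}(\nu))=\nabla u(\nu)+u(\nu)\nu$. Thus $u\in C^2(\Sp^m)$ and
\[
\II=N^*A(u),\qquad A(u):=\nabla du+u\,g_{\Sp^m}.
\]
So $u$ is the support function of an ovaloid of class $C^2$, which is parametrized by $X$ and has outer normal $N$ \cite[Section 2.5]{SchB}. Conversely, every $u\in C^2$ with $A(u)>0$ and every $C^1$ diffeomorphism $N$ define a configuration.

A \emph{realization} of $h$ is a configuration with $\II=h$. We denote by $\Real(h)$ the set of realizations, with the $C^1$ topology for $(X,N)$. Convergence in this space means $C^2$ convergence of $u$ and $C^1$ convergence of $N$. The subset where $X,N\in C^{1,\alpha}$ is denoted by $\Real^\alpha(h)$. Its elements parametrize ovaloids of class $C^{2,\alpha}$.

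By smoothing $u$ and $N$ and then dilating, we can write any realization as a $C^1$ limit of smooth configurations with
\begin{equation}\label{eq:smoothing}
(1+\delta)h\leq\II\leq(1+3\delta)h,\qquad \delta\to0^+.
\end{equation}

\subsection{Change of the second fundamental form}
Let $(X,N)$ be a smooth configuration, $v$ a smooth function on $\Sigma$, and $\Phi$ a smooth diffeomorphism of $\Sigma$. Adding $v\circ N^{-1}$ to the support function and reparametrizing gives
\begin{equation}\label{eq:deform}
\begin{aligned}
X'&=\big(X+dN(\grad_g v)+vN\big)\circ\Phi, & N'&=N\circ\Phi,\\
\II'&=\Phi^*(\II+A_gv), & g'&=\Phi^*g,
\end{aligned}
\end{equation}
where $A_gv=\nabla^gdv+vg$. The new pair is a configuration whenever $\II'>0$. For any smooth metric $k$, the difference tensor $B^k=\nabla^k-\nabla^g$ satisfies
\begin{equation}\label{eq:hess}
A_gv=\nabla^kdv+dv\circ B^k+vg,\qquad \nabla^kdN=-dN\circ B^k-gN.
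\end{equation}

By the Codazzi equation $\nabla^g\II$ is totally symmetric. Hence
\begin{equation}\label{eq:codazzi}
\II\big(B^{\II}(U,V),W\big)=\tfrac12(\nabla^g_U\II)(V,W).
\end{equation}
For $m=2$, comparing the curvatures of the two connections gives the classical formula \cite{Sch}
\begin{equation}\label{eq:gauss}
K_{\II}=H+|B^{\II}_{12}|^2-\langle B^{\II}_{11},B^{\II}_{22}\rangle,
\end{equation}
where indices and products refer to a $\II$-orthonormal basis.

\subsection{A necessary condition for approximation}
\begin{lemma}\label{lem:nec}
Let $(X,N)$ be a configuration. If $(X_j,N_j)\in\Real(h)$ and $X_j\to X$ uniformly, then $\II\geq h$.
\end{lemma}
\begin{proof}
Let $N_j(p)$ and $N_j(p')$ enclose an angle $\theta\in(0,\pi)$. Join them by the great arc $\nu(s)$, $|s|\leq\theta/2$, and let $a(s)=A(u_j)(\dot\nu,\dot\nu)$. The chord of the arc is $2\sin(\theta/2)\dot\nu(0)$, and $\dot\nu(0)=\sin s\,\nu(s)+\cos s\,\dot\nu(s)$. By the Cauchy--Schwarz inequality,
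\[
\big(X_j(p)-X_j(p')\big)\cdot\big(N_j(p)-N_j(p')\big)=2\sin\frac\theta2\int a(s)\cos s\,ds\geq\frac{\sin\theta}{\theta}\dist_h(p,p')^2.
\]
Limits of supporting hyperplanes are supporting hyperplanes, so $N_j\to N$. We let $j\to\infty$ and then $p'\to p$.
\end{proof}

\section{Corrugations and realizations of class $C^2$}\label{sec:c2}
We first decrease $\II$ by a form of rank one. Let $k$ be a smooth metric, let $\theta$ be a smooth function without critical points on a chart, and put $\tau=d\theta/|d\theta|_k$, with dual vector $\tau^\sharp$. A \emph{profile} is a smooth function $\gamma(x,t)>0$ which is $2\pi$-periodic in $t$ with mean $1$, and which equals $1$ for $x$ outside a compact subset $S$ of the chart. Its variance is the mean of $\gamma^2-1$ in $t$, and is denoted by $s(x)^2$.

\begin{lemma}[single corrugation]\label{lem:corr}
Let a smooth configuration satisfy $\II=k+s^2\tau\otimes\tau+E$. For large $\lambda$ there is a deformation \eqref{eq:deform}, trivial outside $S$, which moves $X$ and $N$ by $O(1/\lambda)$ and satisfies
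\[
\II'=k+L^*E+O(1/\lambda),\qquad dN'=dN\circ L+O(1/\lambda).
\]
Here $L=\Id+(\gamma^{-1}-1)\tau^\sharp\otimes\tau$, with $\gamma$ evaluated at $(\Phi,\lambda\,\theta\circ\Phi)$.
\end{lemma}
\begin{proof}
Let $\Gamma$ and $\Theta$ be periodic in $t$ with mean zero, and such that $\partial_t\Gamma=\gamma-1$ and $\partial_t^2\Theta=\gamma^2-1-s^2$. In the chart we set
\[
\Psi(x)=x+\frac{\Gamma(x,\lambda\theta)}{\lambda|d\theta|_k}\tau^\sharp,\qquad v(x)=\frac{\Theta(x,\lambda\theta)}{\lambda^2|d\theta|_k^2}.
\]
Then $d\Psi=\Id+(\gamma-1)\tau^\sharp\otimes\tau+O(1/\lambda)$. Extended by the identity, $\Psi$ is thus a local diffeomorphism of $\Sigma$, and hence a global one. Up to $O(1/\lambda)$,
\[
\II+A_gv=k+(\gamma^2-1)\tau\otimes\tau+E=\Psi^*k+E.
\]
The claim follows with $\Phi=\Psi^{-1}$.
\end{proof}

\begin{lemma}[approximate realization]\label{lem:stage}
Let $k$ be a smooth metric and let a smooth configuration satisfy $\II-k=\chi^2P$, where $\chi$ and $P$ are smooth and $P>0$ on $\supp\chi$. For every $\eta>0$ there is a smooth configuration, unchanged outside $\supp\chi$, and a field $L$ of automorphisms of $T\Sigma$ with
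\[
|X'-X|+|N'-N|+|\II'-k|_k+|dN'-dN\circ L|_k<\eta.
\]
If $\II\leq(1+\delta)k$ with $\delta\leq1$, then $|L^{\pm1}-\Id|_k\leq C\delta^{1/2}$, where $C$ depends only on $m$.
\end{lemma}
\begin{proof}
By Nash's decomposition \cite{Nas}, a smooth metric on $\Sigma$ is a finite sum $\sum a_j^2d\theta_j^2$. Here $a_j$ is smooth and compactly supported in a chart on which $\theta_j$ has no critical points, and each point lies in at most $C(m)$ of the supports. Applying this to a metric which equals $P$ on $\supp\chi$, we write $\chi^2P$ in this form.

Let $k_j=k+\sum_{i>j}a_i^2d\theta_i^2$. We apply Lemma \ref{lem:corr} successively with $k_j$, $\theta_j$ and the Poisson kernel
\[
\gamma=\frac{1-r^2}{1-2r\cos t+r^2},\qquad r=\frac{s}{\sqrt{2+s^2}},\qquad s=a_j|d\theta_j|_{k_j}.
\]
Its variance is $2r^2/(1-r^2)=s^2$, as required. The resulting fields $L_j$ are bounded independently of all frequencies. So the total error is as small as we wish if each frequency is taken large after the previous ones. We let $L$ be the product of the $L_j$. Under the last assumption $|s|\leq\delta^{1/2}$ and $k\leq k_j\leq2k$. Hence $|L_j^{\pm1}-\Id|_k\leq C\delta^{1/2}$, and at each point at most $C(m)$ factors differ from $\Id$.
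\end{proof}

\begin{theorem}[Realizations in every dimension]\label{thm:c2}
Let $m\geq2$ and let $h$ be a smooth metric on $\Sigma$. Then $\Real(h)\neq\emptyset$. A smooth configuration $(X,N)$ is a uniform limit of elements $(X',N')\in\Real(h)$ if and only if $\II\geq h$. If $h<\II\leq(1+\delta)h$ with $\delta\leq1$, these can be chosen with
\begin{equation}\label{eq:c1est}
\|dN'-dN\|_\infty\leq C\delta^{1/2}\|dN\|_\infty.
\end{equation}
\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lem:nec}. For sufficiency we may assume $\II>h$, after a slight dilation. Choose $0<t_0\leq1/2$ with $(1+t_0)h<\II$, and let $t_j=4^{-j}t_0$. For $j=0,1,\dots$ we apply Lemma \ref{lem:stage} with $\chi=1$ and $k=(1+t_j)h$. The tolerances are taken so small that
\[
(1+t_{j+1})h<\II_j<(1+2t_j)h.
\]
The next application then has $|L^{\pm1}-\Id|_h\leq Ct_j^{1/2}$, which is summable. If the tolerances decrease fast enough, $(X_j,N_j)$ converges to a limit as close to $(X,N)$ as we wish, and $dN_j$ converges uniformly to a field of injective maps. By \eqref{eq:dX}, $dX_j$ converges uniformly as well. So the limit is a realization, and summation gives \eqref{eq:c1est}. Finally, a large round sphere satisfies $\II>h$, which proves existence.
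\end{proof}

\section{Existence of H\"older realizations for surfaces}\label{sec:holder}
In this section $m=2$. We will use orthogonal coordinates on the complement of two points. The first lemma makes the defect vanish to second order at those points.

\begin{lemma}[contact at a point]\label{lem:pole}
Let $k$ be a smooth metric, let a smooth configuration satisfy $k<\II\leq(1+\delta)k$, and let $p\in\Sigma$ and $\eta>0$. There is a smooth configuration, changed only in an arbitrarily small neighbourhood of $p$, such that
\[
k<\II'\leq(1+C\delta)k\ \text{ on }\Sigma\setminus\{p\},\qquad |\II'-k|_k\leq\eta\dist_k(\cdot,p)^2\ \text{ near }p.
\]
The constant $C$ is universal, and the changes of $X$ in $C^0$ and of $N$ in $C^1$ are arbitrarily small.
\end{lemma}
\begin{proof}
Take coordinates $z$ centred at $p$ in which $(\II-k)(p)$ is the identity matrix. Let $v_0$ be the sum of $-|z|^2/2$ and a cubic form. Then $\II_0=\II+A_gv_0$ agrees with $k$ at $p$. By \eqref{eq:codazzi}, the cubic form lets us prescribe the totally symmetric tensor $B^{\II_0}(p)$ freely, without changing the mean curvature at $p$. With $B_{122}=1$, $B_{111}=t$ and $B_{112}=B_{222}=0$, formula \eqref{eq:gauss} gives $K_{\II_0}=H+1-t$. So we can arrange $K_{\II_0}(p)=K_k(p)$. Comparing normal coordinates of the two metrics, we find a local diffeomorphism $\Psi_0=\id+O(|z|^2)$ with
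\[
\II_0=\Psi_0^*k+O(|z|^3).
\]

Fix a smooth nondecreasing function $\zeta$ which is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For small $\eta'>0$ and much smaller $R>0$, define a radial function $F$ by
\[
F(0)=0,\qquad F'(r)=r\sigma(r),\qquad \sigma(r)=\eta'r^2+\zeta(r/R^2).
\]
Its Euclidean Hessian has eigenvalues $\sigma$ and $\sigma+r\sigma'$, while $|F|+|dF|\leq2r\sigma$. Hence $\frac12\sigma\,\Id\leq A_gF\leq C\,\Id$ for $r\leq2R$, and $|A_gF|\leq C\eta'r^2$ for $r\leq R^2$.

Let $\chi=1-\zeta(|z|/R)$, $v=\chi(v_0+F)$ and $\Psi=\id+\chi(\Psi_0-\id)$. Consider
\[
D=\II+A_gv-\Psi^*k.
\]
For $0<r\leq R$ we have $D=A_gF+O(r^3)>0$. For $R\leq r\leq2R$, the $C^2$ norm of $v$ and the $C^1$ norm of $\Psi-\id$ are $O(R)$, so that $D=\Id+O(R)$. We apply \eqref{eq:deform} with $\Phi=\Psi^{-1}$. Since $\II'-k=\Phi^*D$, $d\Phi=\Id+O(R)$ and $|v|+|dv|=O(R)$, all claims follow.
\end{proof}

\subsection{The inductive step}
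By uniformization, the complement of two points $p_\pm$ in $(\Sigma,h)$ is a cylinder $\R\times(\R/2\pi\Z)$ with
\[
h=\rho^2(dx_1^2+dx_2^2).
\]
The function $\rho\cosh x_1$ is smooth and positive on $\Sigma$. So $\rho$ is comparable to the distance to $\{p_\pm\}$, and all derivatives of $\log\rho$ of positive order are bounded on the cylinder. Tensors are now identified with their components in these coordinates, and $\partial$ denotes coordinate derivatives. The formulas of Section \ref{sec:conf} are local and apply to configurations defined on the cylinder only. To such a configuration we associate
\[
E=\rho^{-4}(\II-h),\qquad b=\rho^{-1}B^h,\qquad G=\rho^{-2}g.
\]

Fix $\beta\in(1/2,2/3)$ and an integer $n$ with $n(2-3\beta)\geq6$. For large integers $M,\mu$ and small $\delta_0>0$ we put
\[
\Lambda=M^n,\qquad \lambda_q=\mu\Lambda^q,\qquad \delta_q=\delta_0\Lambda^{-2\beta q},\qquad
\|T\|_\lambda=\max_{j\leq3n}\lambda^{-j}\sup|\partial^jT|.
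\]
Let $(x,y)=(x_1,x_2)$ for even $q$ and $(x,y)=(x_2,x_1)$ for odd $q$. A smooth configuration on the cylinder is called \emph{$q$-admissible} if, in the norm $\|\cdot\|_{\lambda_q}$,
\begin{gather}
\|E_{xx}-\delta_{q+1}\|\leq\frac{\delta_{q+1}}M,\qquad
\|E_{xy}\|\leq\frac{\delta_{q+1}}\Lambda,\qquad
\|E_{yy}-\delta_{q+2}\|\leq\frac{\delta_{q+2}}{M^2},\label{eq:admE}\\
\|b\|\leq M\delta_q^{1/2}\lambda_q,\qquad
\|b^x_{yy}\|,\ \|b^y_{xx}\|\leq\frac{M^2}\Lambda\delta_q^{1/2}\lambda_q,\qquad
\|G\|\leq\lambda_q.\label{eq:admB}
\end{gather}
The improved bound on the two mixed components of $b$ is essential for the exponent.

\begin{lemma}\label{lem:step}
Let $M$ be large in terms of $h,\beta,n$, then let $\delta_0$ be small, and then let $\mu$ be large. For every $q\geq0$, every $q$-admissible configuration has a $(q+1)$-admissible deformation \eqref{eq:deform}. Its diffeomorphism $\Phi$ is the time one flow of a vector field $\xi$, and
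\begin{equation}\label{eq:stepsize}
\lambda_{q+1}\big(|v|+|dv|_h+|\xi|_h\big)+|\nabla^h\xi|_h\leq C\delta_{q+1}^{1/2},
\end{equation}
where $C$ depends only on $h,\beta,n$.
\end{lemma}
\begin{proof}
We abbreviate
\[
\delta=\delta_{q+1},\qquad \lambda=\lambda_{q+1},\qquad \ell=M\lambda_q,\qquad \vartheta=\ell/\lambda=M/\Lambda.
\]
Since $n(1-\beta)\geq2$, we have $\Lambda^\beta\vartheta\leq1/M$. We write $T=O(s)$ if $\|T\|_\lambda\leq Cs$, with $C$ depending only on $h,\beta,n$. We write $T=o(s)$ if, for fixed $M$, the constant can be made arbitrarily small by the choice of $\delta_0$ and $\mu$, uniformly in $q$.

A field $T$ is \emph{slow of size $s$} if $|\partial^jT|\leq C_js\ell^j$ for all $j$. It is \emph{oscillating of size $s$} if $T=\sum_{0<|j|\leq4}T_je^{ij\lambda x}$ with all $T_j$ slow of size $s$. On oscillating fields, $\partial_x$ multiplies the size by $\lambda$, and $\partial_y$ multiplies it only by $\ell$.

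\smallskip
\noindent\emph{Step 1: Mollification.}
Let $\bar E$ and $\bar b$ be the convolutions of $E$ and $b$ at scale $1/\ell$ with a smooth compactly supported kernel of integral one, whose moments of orders $1,\dots,3n-1$ vanish. These fields are slow, and by \eqref{eq:admB}
\begin{equation}\label{eq:bbar}
\bar b\ \text{ has size }\ \delta^{1/2}\lambda\Lambda^\beta\vartheta,\qquad
\bar b^x_{yy}\ \text{ has size }\ \delta^{1/2}\lambda\Lambda^\beta\vartheta^2.
\end{equation}
For $j\leq3n$, Taylor's formula gives $|\partial^j(T-\bar T)|\leq C\ell^{j-3n}\sup|\partial^{3n}T|$. As $M^{-3n}\leq\vartheta^3$, we obtain
\begin{equation}\label{eq:moll}
E-\bar E=O(\delta\vartheta^3),\qquad b-\bar b=O(\delta^{1/2}\lambda\vartheta^3).
\end{equation}

\noindent\emph{Step 2: Two tilted waves.}
Let $\theta_+=\lambda x+\ell y$ and $\theta_-=2(\lambda x-\ell y)$. For slow amplitudes $a=(a_+,a_-)$ of size $\delta^{1/2}$ we set
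\[
F=\sum_\pm\frac{\sqrt2\,a_\pm\sin\theta_\pm}{|\partial\theta_\pm|\,\partial_x\theta_\pm}.
\]
This function is well defined on the cylinder, and it is oscillating of size $\delta^{1/2}\lambda^{-2}$. The matrix square $(\partial^2F)^2$ is the sum of a slow and an oscillating part. In both parts the $xx$, $xy$ and $yy$ entries have sizes $\delta$, $\delta\vartheta$ and $\delta\vartheta^2$. Products of the two different waves are oscillating, because $\partial_x\theta_-=2\partial_x\theta_+$. For one wave,
\[
\partial^2(a\sin\theta)=(\partial^2a-a\,\partial\theta\otimes\partial\theta)\sin\theta+(\partial a\otimes\partial\theta+\partial\theta\otimes\partial a)\cos\theta.
\]
It follows that the slow part of $(\partial^2F)^2$ is
\begin{equation}\label{eq:slow}
\sum_\pm a_\pm^2\,(1,\pm\vartheta)\otimes(1,\pm\vartheta)+Q(a).
\end{equation}
Here $Q(a)$ is quadratic in $(a,\lambda^{-1}\partial a,\lambda^{-2}\partial^2a)$ with bounded constant coefficients, and each of its terms contains at least two derivatives. In particular $Q(a)$ has size $\delta\vartheta^2$.

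For a matrix field $P$ define $a_\pm[P]=\big(\frac12(P_{xx}\pm P_{xy}/\vartheta)\big)^{1/2}$. We choose
\[
P=\bar E-\delta_{q+3}\,dx^2,\qquad a^0=a[P],\qquad a=a[P-Q(a^0)].
\]
By \eqref{eq:admE}, all radicands differ from $\delta/2$ by slow fields of size $\delta/M$. So $a^0$ and $a$ are slow of size $\delta^{1/2}$, and $a-a^0$ is slow of size $\delta^{1/2}\vartheta$. Hence $Q(a)-Q(a^0)=O(\delta\vartheta^3)$. The $xx$ and $xy$ entries of \eqref{eq:slow} therefore equal those of $P$ up to $O(\delta\vartheta^3)$.

\smallskip
\noindent\emph{Step 3: Oscillating errors.}
Write $(\bar b\cdot\partial F)_{ij}=\sum_l\bar b^l_{ij}\partial_lF$. Let $T$ be the sum of $2\bar b\cdot\partial F$ and the oscillating part of $(\partial^2F)^2$. The derivatives $\partial_xF$ and $\partial_yF$ have sizes $\delta^{1/2}/\lambda$ and $\delta^{1/2}\vartheta/\lambda$. By \eqref{eq:bbar}, the entries $T_{xx}$, $T_{xy}$ and $T_{yy}$ are thus oscillating of sizes
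\[
\delta\Lambda^\beta,\qquad \delta\Lambda^\beta\vartheta,\qquad \delta\Lambda^\beta\vartheta^2.
\]
On oscillating fields we define an approximate antiderivative by
\[
\I(Ue^{ij\lambda x})=\sum_{r=0}^3(-1)^r(ij\lambda)^{-r-1}(\partial_x^rU)e^{ij\lambda x}.
\]
It maps real fields to real fields and divides the size by $\lambda$, and $\partial_x\I-\id$ multiplies the size by $\vartheta^4$. Let $W$ be the vector field with
\[
W^x=\tfrac12\I T_{xx},\qquad W^y=\I(T_{xy}-\partial_yW^x).
\]
These components have sizes $\delta\Lambda^\beta/\lambda$ and $\delta\Lambda^\beta\vartheta/\lambda$. Since $\Lambda^\beta\vartheta\leq1$,
\begin{equation}\label{eq:osc}
\partial W+\partial W^T-T=\begin{pmatrix}O(\delta\vartheta^3)&O(\delta\vartheta^3)\\ O(\delta\vartheta^3)&O(\delta\Lambda^\beta\vartheta^2)\end{pmatrix}.
\end{equation}

\noindent\emph{Step 4: The deformation.}
We set $f=\rho^3F$ and
\[
v=-2f,\qquad \xi_0=\grad_hf,\qquad w=\rho^2W+\tfrac14\grad_h|df|_h^2,\qquad \xi=\xi_0+w.
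\]
Then $\xi_0=\rho\,O(\delta^{1/2}/\lambda)$ and $w=\rho^2O(\delta\Lambda^\beta/\lambda)$, with the corresponding bounds for derivatives of every order. For small $\delta_0$ this gives \eqref{eq:stepsize}. The flow $\Phi_t$ of $\xi$ is complete, and $\Phi_t-\id=O(\delta^{1/2}/\lambda)$ for $0\leq t\leq1$, again to every order. Consequently, pullback by $\Phi_t$ is bounded in each of the norms $\|\rho^{-j}\,\cdot\,\|_\lambda$. Let $\Phi=\Phi_1$.

By \eqref{eq:deform} and \eqref{eq:hess},
\[
\II'=\Phi^*\big(h-2\nabla^hdf+\rho^4E-2\rho\,b\cdot\partial f-2fg\big).
\]
Here $fg=\rho^4O(\delta^{1/2}/\lambda)=\rho^4o(\delta)$, because $\delta^{1/2}\lambda\geq\delta_0^{1/2}\mu$. By \eqref{eq:moll}, replacing $E,b$ by $\bar E,\bar b$ costs $\rho^4O(\delta\vartheta^3)$. The remaining fields have controlled derivatives of all orders, so we can expand $\Phi_t^*$ by Taylor's formula in $t$. Each $\Lie_{\xi_0}$ contributes a factor $\rho\,\delta^{1/2}$, and each $\Lie_w$ a factor $\rho^2\delta\Lambda^\beta$. We expand $\Phi^*h$ to second order, $\Phi^*\nabla^hdf$ to first order, and the other terms to order zero. Using $\Lie_{\xi_0}h=2\nabla^hdf$, we get
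\[
\II'-h=\Lie_wh-\Lie_{\xi_0}\nabla^hdf+\rho^4\bar E-2\rho\,\bar b\cdot\partial f+\rho^4O(\delta\vartheta^3).
\]
Commuting covariant derivatives shows that
\[
\Lie_{\xi_0}\nabla^hdf=\tfrac12\nabla^hd|df|_h^2+(\nabla^hdf)\,h^{-1}(\nabla^hdf)+\rho^4O(\delta/\lambda^2).
\]
The first term on the right is cancelled by the second summand of $w$. In what remains, a derivative falling on $\rho$, or a Christoffel symbol of $h$, gains a factor $1/\lambda$ and contributes $\rho^4o(\delta)$. Therefore
\[
E'=\bar E-(\partial^2F)^2-2\bar b\cdot\partial F+\partial W+\partial W^T+O(\delta\vartheta^3).
\]
With Step 2, \eqref{eq:moll} and \eqref{eq:osc}, this becomes
\[
E'_{xx}=\delta_{q+3}+O(\delta\vartheta^3),\qquad E'_{xy}=O(\delta\vartheta^3),\qquad E'_{yy}=E_{yy}+O(\delta\Lambda^\beta\vartheta^2).
\]
The choice of $n$ gives
\begin{gather*}
\frac{\delta\Lambda^\beta\vartheta^2}{\delta_{q+2}}=M^2\Lambda^{3\beta-2}\leq M^{-4},\qquad
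\frac{\delta\vartheta^3}{\delta_{q+3}}=M^3\Lambda^{4\beta-3}\leq M^{-3},\\
\frac{\Lambda\delta\vartheta^3}{\delta_{q+2}}=M^3\Lambda^{2\beta-2}\leq M^{-3}.
\end{gather*}
For large $M$, these inequalities yield \eqref{eq:admE} at level $q+1$, where $x$ and $y$ exchange their roles. In particular $\II'>0$.

\smallskip
\noindent\emph{Step 5: The new difference tensor.}
From $g'=\Phi^*g$ we get $\|G'\|_\lambda\leq C\lambda_q\leq\lambda$ and
\[
(B^h)'=\Phi^*B^h-\int_0^1\Phi_t^*(\Lie_\xi\nabla^h)\,dt,\qquad
(\Lie_\xi\nabla^h)^l_{ij}=\rho\big(\partial_i\partial_j\partial_lF+o(\delta^{1/2}\lambda)\big).
\]
Both $b$ and $\partial^3F$ are $O(\delta^{1/2}\lambda)$. Their mixed components $b^x_{yy}$, $b^y_{xx}$, $\partial_x\partial_y^2F$ and $\partial_x^2\partial_yF$ are $O(\delta^{1/2}\lambda\vartheta)$. As $d\Phi_t=\Id+O(\delta^{1/2})$, the pullbacks mix different components only by $o(\delta^{1/2}\lambda)$. So $b'=O(\delta^{1/2}\lambda)$, and its two mixed components are $O(\delta^{1/2}\lambda M/\Lambda)$. For large $M$ this is \eqref{eq:admB} at level $q+1$.
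\end{proof}

\subsection{Existence and approximation}
\begin{theorem}[Realizations of class $C^{2,\alpha}$]\label{thm:holder}
Let $m=2$, let $h$ be a smooth metric on $\Sigma$, and let $0<\alpha<2/3$.
\begin{enumerate}
\item[(i)] The set $\Real^\alpha(h)$ is not empty.
\item[(ii)] A smooth configuration is a uniform limit of elements of $\Real^\alpha(h)$ if and only if $\II\geq h$.
\item[(iii)] The set $\Real^\alpha(h)$ is dense in $\Real(h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(X,N)$ be a smooth configuration with $\II>h$. Fix $\beta\in(1/2,2/3)$ with $\beta>\alpha$, and take $n$ and $M$ as above.

\smallskip
\noindent\emph{Step 1: An admissible configuration.}
The metric
\[
h_1=h+\rho^4(\delta_1dx_1^2+\delta_2dx_2^2)
\]
is smooth on $\Sigma$. Indeed, for $z=e^{x_1+ix_2}$ we have $|z|^2(dx_1+i\,dx_2)=\bar z\,dz$, and similarly at the other pole. Choose $\delta_0$ so small that Lemma \ref{lem:step} applies and $h_1<\II$.

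Let $\eta>0$. After applying Lemma \ref{lem:pole} at $p_\pm$ with $k=h_1$, we have $\II>h_1$ away from $p_\pm$, and $|\II-h_1|_h\leq\eta\rho^2/2$ on a neighbourhood $U$ of $\{p_\pm\}$. Let $0\leq\chi\leq1$ be smooth, zero near $p_\pm$, and one outside $U$. We apply Lemma \ref{lem:stage} with $k=\II-\chi^2(\II-h_1)$. Since $\rho$ is bounded below on $\supp\chi$, we obtain a smooth configuration $(X_0,N_0)$ on $\Sigma$, as close to $(X,N)$ in $C^0$ as we wish, with
\[
|\II_0-h_1|_h\leq\eta\rho^2.
\]
For small $\eta$ the bounds of order zero in \eqref{eq:admE} hold with $q=0$. The tensors $B^h$, $g$ and $\II_0-h$ are smooth on $\Sigma$, and the last one vanishes at $p_\pm$ together with its first derivatives. Hence each derivative of $E$, $b$ and $G$ is bounded on the cylinder. Thus $(X_0,N_0)$ is $0$-admissible for all large $\mu$.

\smallskip
\noindent\emph{Step 2: Convergence.}
Lemma \ref{lem:step} produces $q$-admissible configurations $(X_q,N_q)$, and $\II_q\to h$ uniformly. By \eqref{eq:stepsize}, the flow used to pass from $q$ to $q+1$ changes lengths by at most a factor $\exp(C\delta_{q+1}^{1/2})$. So the metrics $g_q$ are uniformly comparable to $h$. With $D_0=\|dN_0\|_\infty$ we have $\|dN_q\|_\infty\leq2D_0$, since $\delta_0$ is small. For large $\mu$, \eqref{eq:hess} and \eqref{eq:admB} give
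\begin{equation}\label{eq:second}
\|\nabla^hdN_q\|_\infty\leq CD_0M\delta_q^{1/2}\lambda_q.
\end{equation}
In particular $N_q$ extends to a $C^{1,1}$ map on $\Sigma$. From \eqref{eq:stepsize} and \eqref{eq:second},
\begin{equation}\label{eq:first}
\|dN_{q+1}-dN_q\|_\infty=\Big\|\int_0^1\Phi_t^*\,d\big(dN_q(\xi)\big)\,dt\Big\|_\infty\leq CD_0\delta_{q+1}^{1/2}.
\end{equation}
By interpolation, the $C^{0,\alpha}$ norm of $dN_{q+1}-dN_q$ on $\Sigma$ is at most $CD_0\delta_{q+1}^{1/2}(M\lambda_{q+1})^\alpha$. This is summable because $\alpha<\beta$.

By \eqref{eq:deform} and \eqref{eq:stepsize}, the uniform changes of $(X_q,N_q)$ are summable, and their sum tends to zero as $\mu\to\infty$. So $N_q$ converges in $C^{1,\alpha}$ to a map $N'$. By \eqref{eq:dX}, $X_q$ converges in $C^1$ to a map $X'$ with $dX'=dN'\circ(g')^{-1}h\in C^{0,\alpha}$. Hence $(X',N')\in\Real^\alpha(h)$. Together with a slight dilation and Lemma \ref{lem:nec}, this proves (ii). Starting from a large round sphere gives (i).

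\smallskip
\noindent\emph{Step 3: Density.}
Suppose in addition that $\II\leq(1+\delta)h$ with $\delta$ small, and take $\delta_0\leq\delta$. Lemmas \ref{lem:pole} and \ref{lem:stage} and \eqref{eq:first} show that $(X',N')$ satisfies \eqref{eq:c1est}, with $C$ depending only on $h$ and $\alpha$. Apply this to the approximations \eqref{eq:smoothing} of a given element of $\Real(h)$. The resulting normals converge in $C^1$, and by \eqref{eq:dX} so do the parametrizations. This proves (iii).
\end{proof}

\begin{corollary}[Exact curvature matching]\label{cor:match}
Let $\varphi:\M_1\to\M_2$ be a smooth diffeomorphism between smooth ovaloids in $\R^3$, and let $0<\alpha<2/3$.
\begin{enumerate}
\item[(i)] The map $\varphi$ is a uniform limit of $C^{1,\alpha}$ diffeomorphisms from $\M_1$ onto ovaloids of class $C^{2,\alpha}$ which satisfy \eqref{eq:match} if and only if $\varphi^*\II_2\geq\II_1$.
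\item[(ii)] Without any inequality, $\M_1$ and $\M_2$ can be approximated in the Hausdorff distance by two ovaloids of class $C^{2,\alpha}$ with isometric second fundamental forms.
\item[(iii)] If the principal curvatures of $\M_2$ are at most $1$, then $\M_2$ is a Hausdorff limit of ovaloids of class $C^{2,\alpha}$ whose second fundamental form is isometric to the unit sphere.
\end{enumerate}
\end{corollary}
\begin{proof}
Identify $\Sigma$ with $\M_1$ and use Theorem \ref{thm:holder} and Lemma \ref{lem:nec}. For (i) take $h=\II_1$. For (ii) take a metric $h$ below both $\II_1$ and $\varphi^*\II_2$. For (iii) apply (i) to the inverse Gauss map $\Sp^2\to\M_2$.
\end{proof}

\begin{remark}
By Schneider's theorem \cite{Sch}, a smooth ovaloid with the second fundamental form in (iii) is a unit sphere. So the corollary has no smooth counterpart. However, smoothing $u$ and $N$ yields smooth surfaces and maps for which $\varphi^*\II_2-\II_1$ is uniformly as small as we wish. A small relative shape operator thus does not force even smooth convex shapes to be close. These statements concern the matching condition on the surfaces themselves. The full functional of \cite{IRS} assumes $C^{2,1}$ surfaces, integrates over a band of offsets, and contains membrane and volume terms as well.
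\end{remark}

\section{Obstructions at higher regularity}\label{sec:obs}
\subsection{Lack of density above the exponent $2/3$}
Let $m=2$. The function
\[
c=\frac{2\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}\in(0,1]
\]
decreases as $\kappa_1/\kappa_2$ increases, and it equals $1$ exactly at the umbilics.

We use the following local facts about products of H\"older distributions; see \cite[Theorem 3.10 and Proposition 4.14]{Hai}. For $1/2<\alpha<1$, multiplication extends to a continuous map $C^\alpha\times C^{\alpha-1}\to C^{\alpha-1}$. By approximation, it is associative with respect to products in $C^\alpha$, and differentials of $C^\alpha$ functions obey the Leibniz and chain rules. If a subscript $\varepsilon$ denotes mollification, then
\begin{equation}\label{eq:young}
\sup|a_\varepsilon\omega_\varepsilon-(a\omega)_\varepsilon|\leq C\varepsilon^{2\alpha-1}\qquad\text{for }a\in C^\alpha,\ \omega\in C^{\alpha-1}.
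\end{equation}

\begin{lemma}[integral identity]\label{lem:identity}
Let $2/3<\alpha<1$ and $(X,N)\in\Real^\alpha(h)$. For every $f\in C^2(\R)$ which vanishes near $1$,
\begin{equation}\label{eq:identity}
\int_\Sigma\big(cf'(c)(H-K_h)+f(c)K_h\big)\,dA_h=0.
\end{equation}
\end{lemma}
\begin{proof}
Orient $\Sigma$ and work on the open set $\{c<1\}$. Locally there is a positive $h$-orthonormal principal coframe $\sigma^1,\sigma^2$ of class $C^\alpha$, unique up to a common sign. With $a_i=\sqrt{\kappa_i}$ and suitable orthonormal vectors $e_1,e_2\in\R^3$ of class $C^\alpha$,
\[
dN=a_1\sigma^1e_1+a_2\sigma^2e_2,\qquad dX=a_1^{-1}\sigma^1e_1+a_2^{-1}\sigma^2e_2.
\]
The coframe arises from a smooth one by rotation through an angle of class $C^\alpha$. Its connection form $\omega$ is the differential of this angle plus a smooth connection form. So $\omega\in C^{\alpha-1}$ is well defined on all of $\{c<1\}$, and
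\[
d\sigma^1=\omega\wedge\sigma^2,\qquad d\sigma^2=-\omega\wedge\sigma^1,\qquad d\omega=-K_h\,dA_h.
\]
Likewise, $\omega'=e_2\cdot de_1$ is the differential of an angle plus the pullback by $N$ of a smooth connection form of $\Sp^2$. Hence $d\omega'=-a_1a_2\,dA_h=-cH\,dA_h$.

The $e_1$ components of the equations $d(dN)=0$ and $d(dX)=0$ read
\[
\pm d\log a_1\wedge\sigma^1+\omega\wedge\sigma^2=(a_2/a_1)^{\pm1}\,\omega'\wedge\sigma^2.
\]
Their sum gives $(c\omega-\omega')\wedge\sigma^2=0$. The $e_2$ components give the same with $\sigma^1$. Thus $\omega'=c\omega$, and
\[
d(c\omega)=-cH\,dA_h.
\]

Now mollify in a chart and let $r_\varepsilon=c_\varepsilon\omega_\varepsilon-(c\omega)_\varepsilon$. Then
\[
d\big(f(c_\varepsilon)\omega_\varepsilon\big)=f'(c_\varepsilon)\big(d(c\omega)_\varepsilon-c_\varepsilon\,d\omega_\varepsilon\big)+f(c_\varepsilon)\,d\omega_\varepsilon+f'(c_\varepsilon)\,dr_\varepsilon.
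\]
We test the last term with a smooth function and integrate by parts. By \eqref{eq:young} and $|dc_\varepsilon|\leq C\varepsilon^{\alpha-1}$, the result is $O(\varepsilon^{3\alpha-2})$, which tends to zero. The other terms on the right converge locally uniformly. So, in distributions,
\[
d\big(f(c)\omega\big)=-\big(cf'(c)(H-K_h)+f(c)K_h\big)\,dA_h.
\]
As $f(c)\omega$ has compact support in $\{c<1\}$, \eqref{eq:identity} follows.
\end{proof}

\begin{theorem}[Critical exponent]\label{thm:sharp}
Let $m=2$ and let $h$ be any smooth metric on $\Sigma$. There is a nonempty open subset of $\Real(h)$ which is disjoint from $\Real^\alpha(h)$ for all $\alpha>2/3$. Thus $\Real^\alpha(h)$ is dense in $\Real(h)$ for $\alpha<2/3$, and is not dense for $\alpha>2/3$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the set of realizations for which $\min c<1$ and $H>K_h$ at every minimum point of $c$. It is open, because convergence in $\Real(h)$ implies uniform convergence of $c$ and $H$.

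\smallskip
\noindent\emph{Step 1: $\mathcal U$ contains no element of $\Real^\alpha(h)$.}
Suppose it does, where we may assume $2/3<\alpha<1$. For $c_0$ slightly larger than $\min c$, we have $c(H-K_h)\geq\eta>0$ on $\{c\leq c_0\}$, with $\eta$ independent of $c_0$. For $f(t)=(c_0-t)_+^3$ the integrand in \eqref{eq:identity} is at most
\[
(c_0-c)_+^2\big(-3\eta+(c_0-\min c)\max|K_h|\big).
\]
If $c_0$ is close enough to $\min c$, the integral is negative. This contradicts Lemma \ref{lem:identity}.

\smallskip
\noindent\emph{Step 2: $\mathcal U$ is not empty.}
Fix a realization given by Theorem \ref{thm:c2}. In this step $C$ may depend on it, but not on the parameters chosen below. Let $\varepsilon>0$ be small, and take a smooth approximation \eqref{eq:smoothing} with $\delta^{1/2}\leq\varepsilon^2$.

Choose a profile with $\varepsilon\leq\gamma\leq2$ which equals $\varepsilon$ on a nonempty open set. By letting it dip only on a very short interval of $t$, we can make its variance smaller than $\varepsilon^2\delta/4$. We apply Lemma \ref{lem:corr} with $k=\II$ and $E=-s^2\tau\otimes\tau$. For large $\lambda$ we get $h<\II'\leq(1+4\delta)h$.

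The singular values of $L$ with respect to $k$ are $1$ and $1/\gamma\in[1/2,1/\varepsilon]$, and the value $1/\varepsilon$ is attained. So the singular values of $dN'$ lie in $[1/C,C/\varepsilon]$, and at some point their ratio is at least $1/(C\varepsilon)$. Theorem \ref{thm:c2} provides a realization whose normal has a differential within $C\delta^{1/2}/\varepsilon\leq C\varepsilon$ of $dN'$. Its principal curvatures are the squared singular values of that differential. Hence
\[
\kappa_2\geq1/C,\qquad \max\kappa_1/\kappa_2\geq1/(C\varepsilon^2).
\]
At every maximum point of $\kappa_1/\kappa_2$ it follows that $H\geq\kappa_1/2\geq1/(C\varepsilon^2)$. For small $\varepsilon$ this exceeds $\max K_h$, so the realization lies in $\mathcal U$.

The statement for $\alpha<2/3$ is Theorem \ref{thm:holder}(iii).
\end{proof}

\subsection{Lack of existence in higher dimensions}
For $m\geq3$, higher regularity obstructs existence itself.

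\begin{proposition}\label{prop:cs}
Let $m\geq3$, $3/4<\alpha<1$, and suppose that $\Real^\alpha(h)\neq\emptyset$. If $m\geq4$, the first Pontryagin form of $h$ vanishes. If $m=3$, the Chern--Simons invariant of $h$ equals that of the round sphere. In particular, for every $m\geq3$ there is a smooth metric on $\Sigma$ with $\Real^\alpha(h)=\emptyset$ for all $\alpha>3/4$.
\end{proposition}
\begin{proof}
For connections $\nabla$ and $\nabla'=\nabla+D$ with curvatures $R$ and $R'$, consider the transgression form
\[
\mathcal T(\nabla,\nabla')=\tr\big(2D\wedge R+D\wedge d^\nabla D+\tfrac23D\wedge D\wedge D\big).
\]
It satisfies $d\mathcal T=\tr(R'\wedge R')-\tr(R\wedge R)$. For Levi-Civita connections and $m=3$, a fixed multiple of $\int\mathcal T$ is the difference of the two Chern--Simons invariants in $\R/\Z$ \cite{CS}.

\smallskip
\noindent\emph{Step 1: Smooth configurations.}
Take $\nabla=\nabla^{\II}$ and $\nabla'=\nabla^g$. By \eqref{eq:codazzi}, $D$ takes values in the $\II$-symmetric endomorphisms, whereas $R$ and $D\wedge D$ take skew values. So $\tr(D\wedge R)=\tr(D\wedge D\wedge D)=0$. Since $g$ has constant curvature $1$,
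\[
\tr\big(D_WR'(U,V)\big)=g(V,D_WU)-g(U,D_WV).
\]
The antisymmetrization of this expression vanishes, because $D_WU=D_UW$. From $R'=R+d^\nabla D+D\wedge D$ we conclude that $\tr(D\wedge d^\nabla D)=0$. Hence $\mathcal T=0$, and the assertions hold for the metric $\II$ of any smooth configuration.

\smallskip
\noindent\emph{Step 2: Mollification.}
Let $(X,N)\in\Real^\alpha(h)$. Embed $(\Sigma,h)$ smoothly and isometrically in a Euclidean space \cite{Nas2}, with nearest point projection $\pi$. For $\psi=N^{-1}\in C^{1,\alpha}$ we have $A(u)=d\psi\cdot d\psi$. We mollify fields on $\Sp^m$ by averaging their pullbacks under rotations, against a smooth probability density concentrated at scale $\varepsilon$ near the identity. This commutes with $d$ and $A$.

Write $O(\varepsilon^s)$ for a field whose $C^j$ norms are at most $C_j\varepsilon^{s-j}$. For fields $P$ and $Q$ with H\"older exponents $s,t\in(0,1]$, the standard commutator estimate \cite{CET,CDS} is $(PQ)_\varepsilon-P_\varepsilon Q_\varepsilon=O(\varepsilon^{s+t})$. It gives
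\[
A(u_\varepsilon)=d\psi_\varepsilon\cdot d\psi_\varepsilon+O(\varepsilon^{2\alpha}).
\]
Moreover $d\psi=D\pi(\psi)\,d\psi$, and $(D\pi\circ\psi)_\varepsilon=D\pi\circ\psi_\varepsilon+O(\varepsilon^2)$ by Taylor's formula. The commutator estimate therefore also gives
\[
d\psi_\varepsilon=d(\pi\circ\psi_\varepsilon)+O(\varepsilon^{1+\alpha}).
\]
For small $\varepsilon$, the map $N_\varepsilon=(\pi\circ\psi_\varepsilon)^{-1}$ is a smooth diffeomorphism with $dN_\varepsilon=O(1)$. Together with $u_\varepsilon$, it defines a smooth configuration with $\II_\varepsilon=h+O(\varepsilon^{2\alpha})$. Consequently
\[
\big|\mathcal T(\nabla^h,\nabla^{\II_\varepsilon})\big|\leq C(\varepsilon^{2\alpha-1}+\varepsilon^{4\alpha-3})\to0.
\]
By Step 1 the assertions pass to $h$.

Finally, for $m\geq4$ any metric containing an open piece of $\mathbb{CP}^2\times\R^{m-4}$ has nonzero first Pontryagin form. For $m=3$ the Chern--Simons invariant is not constant, since its critical points are exactly the locally conformally flat metrics \cite{CS}.
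\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} S. Amari and J. Armstrong. Curvature of Hessian manifolds. \emph{Differential Geom. Appl.}, 33(suppl.):1--12, 2014.
\bibitem{Bry} R. L. Bryant. On surfaces with prescribed shape operator. \emph{Results Math.}, 40:88--121, 2001.
\bibitem{CHI} W. Cao, J. Hirsch, and D. Inauen. A Nash--Kuiper theorem for isometric immersions beyond Borisov's exponent. Preprint, 2025.
\bibitem{Car} \'E. Cartan. Les surfaces qui admettent une seconde forme fondamentale donn\'ee. \emph{Bull. Sci. Math.}, 67:8--32, 1943.
\bibitem{CS} S.-S. Chern and J. Simons. Characteristic forms and geometric invariants. \emph{Ann. of Math.}, 99:48--69, 1974.
\bibitem{CET} P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.}, 165:207--209, 1994.
\bibitem{CDS} S. Conti, C. De Lellis, and L. Sz\'ekelyhidi, Jr. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. In \emph{Nonlinear Partial Differential Equations}, Abel Symp. 7, pages 83--116. Springer, 2012.
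\bibitem{DAm} G. D'Ambra. Nash $C^1$-embedding theorem for Carnot--Carath\'eodory metrics. \emph{Differential Geom. Appl.}, 5:105--119, 1995.
\bibitem{DIS} C. De Lellis, D. Inauen, and L. Sz\'ekelyhidi, Jr. A Nash--Kuiper theorem for $C^{1,1/5-\delta}$ immersions of surfaces in 3 dimensions. \emph{Rev. Mat. Iberoam.}, 34:1119--1152, 2018.
\bibitem{Era} P. J. Erard. \emph{\"Uber die zweite Fundamentalform von Fl\"achen im Raum}. Dissertation, ETH Z\"urich, 1968.
\bibitem{GO} P. Gladbach and H. Olbermann. Coarea formulae and chain rules for the Jacobian determinant in fractional Sobolev spaces. \emph{J. Funct. Anal.}, 278:108312, 2020.
\bibitem{Gro} V. G. Grove. On closed convex surfaces. \emph{Proc. Amer. Math. Soc.}, 8:777--786, 1957.
\bibitem{Hai} M. Hairer. A theory of regularity structures. \emph{Invent. Math.}, 198:269--504, 2014.
\bibitem{IRS} J. A. Iglesias, M. Rumpf, and O. Scherzer. Shape aware matching of implicit surfaces based on thin shell energies. \emph{Found. Comput. Math.}, 18:891--927, 2018. arXiv:1509.06559.
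\bibitem{Kal} A. K\"all\'en. Isometric embedding of a smooth compact manifold with a metric of low regularity. \emph{Ark. Mat.}, 16:29--50, 1978.
\bibitem{Kui} N. H. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag. Math.}, 17:545--556, 683--689, 1955.
\bibitem{LP} M. Lewicka and M. R. Pakzad. Convex integration for the Monge--Amp\`ere equation in two dimensions. \emph{Anal. PDE}, 10:695--727, 2017.
\bibitem{Nas} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem{Nas2} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.
\bibitem{Nir} L. Nirenberg. The Weyl and Minkowski problems in differential geometry in the large. \emph{Comm. Pure Appl. Math.}, 6:337--394, 1953.
\bibitem{Sch} R. Schneider. Closed convex hypersurfaces with second fundamental form of constant curvature. \emph{Proc. Amer. Math. Soc.}, 35:230--233, 1972.
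\bibitem{SchB} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\bibitem{Ver} S. Verpoort. On the area functional of the second fundamental form of ovaloids. arXiv:0709.1644.
\end{thebibliography}

\end{document}
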